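# A short proof of the sparse high-dimensional FFT bounds for rank-1 lattice sampling

Claude

*Autonomous unpublished manuscript*

Potts and Volkmer gave a randomized method that recovers a trigonometric polynomial with at most $s$ unknown frequencies in $[-N,N]^d\cap\mathbb Z^d$. For $\sqrt N\lesssim s\lesssim N^d$ and a fixed number of random trials, it takes $\mathcal O(d\,s^2N)$ samples and $\mathcal O(d\,s^3+d\,s^2N\log(sN))$ arithmetic operations. We give a short, self-contained proof that these bounds can be attained, using a different algorithm. Increasing one component of the generating vector of a rank-1 lattice by one moves each peak of the FFT by the corresponding component of its frequency. Given $s$, $N$ and a threshold below the moduli of the non-zero coefficients, this yields exact recovery with probability at least $1-2^{-r}$ from fewer than $12(d+r)s^2N$ samples in $\mathcal O((d+r)s^2N\log(2sN))$ operations. For exact samples and exact arithmetic, Prony's method lowers these counts to $2(d+r)s$ and $\mathcal O((d+r)(s^3+s^2\log N))$.

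*Keywords and phrases*: sparse fast Fourier transform, rank-1 lattice, trigonometric polynomials, Prony's method.

*AMS Mathematics Subject Classification*: 65T40, 65T50, 42A10.

## 1 Introduction

Let $\mathbb T^d\simeq[0,1)^d$, and suppose that a non-zero trigonometric polynomial

$$p(\boldsymbol x)=\sum_{\boldsymbol k\in I}\hat p_{\boldsymbol k}\,\mathrm e^{2\pi\mathrm i\boldsymbol k\cdot\boldsymbol x},\qquad I\subseteq[-N,N]^d\cap\mathbb Z^d,\quad |I|\le s,\quad \hat p_{\boldsymbol k}\in\mathbb C\setminus\{0\},\tag{1.1}$$

can be evaluated at nodes $\boldsymbol x\in\mathbb T^d$ of our choice. The numbers $d,s,N\in\mathbb N$ are known, and the task is to find the frequency set $I$ and the coefficients $\hat p_{\boldsymbol k}$. We write

$$\mu:=\min_{\boldsymbol k\in I}|\hat p_{\boldsymbol k}|,\qquad S:=\sum_{\boldsymbol k\in I}|\hat p_{\boldsymbol k}|.$$

A computed coefficient is regarded as non-zero if its modulus exceeds a given threshold $\delta$ with $0\le\delta<\mu$.

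Potts and Volkmer [15] solve this problem by constructing $I$ one dimension at a time from samples on rank-1 lattices. Their main result is the complexity statement announced in their abstract and derived in [15, Sections 2.2.3 and 2.4]. For $\sqrt N\lesssim s\lesssim N^d$ and a fixed number $r$ of detection iterations, it gives

- $\mathcal O(d\,s^2N)$ samples and $\mathcal O(d\,s^3+d\,s^2N\log(sN))$ operations with one-dimensional FFTs;
- $\mathcal O(d\,s+d\,N)$ samples and $\mathcal O(d\,s^3)$ operations with Prony's method.

Their bounds for $s\lesssim\sqrt N$ are listed in Table 4.1. The derivation imports two theorems of Kämmerer [10], on the existence and on the extension of reconstructing lattices. It also has to control cancellation, since frequencies with a common projection contribute to the same computed coefficient. For this purpose, [15, Theorem 2.5] uses Hoeffding's inequality to bound the probability of missing one projected frequency in one iteration by

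$$C:=\mathrm e^{-2(\mu-\delta)^2/S^2}.\tag{1.2}$$

Kämmerer, Potts and Volkmer [13] improved this estimate by a Markov-type inequality. They obtained an overall success guarantee with $r$ of order $s$, up to logarithms. Their method and that of Kämmerer, Krahmer and Volkmer [12] save samples by using multiple random lattices. Both retain the induction over the dimension and the analysis of cancellation.

Gross, Iwen, Kämmerer and Volkmer [6] avoid this induction. They apply a univariate sparse Fourier transform along a reconstructing lattice and identify the frequencies either by phase shifts or by two-dimensional transforms; see [5] for random lattices. Decoding by phases is simple, but costs a factor $N$ in their error bounds. Their results scale better in $s$ than ours and cover non-sparse functions. They rely on the recovery theory of the univariate transform.

The idea used here has two close predecessors. The first is to project onto a random direction and onto several nearby directions, so that the projected points can be matched by position. It is due to Kalai, Moitra and Valiant [8]. Kalavasis, Kothari, Li and Zampetakis [9] recently used it for Fourier-sparse signals on $\mathbb R^d$, together with a robust univariate sparse Fourier transform. The second comes from sparse polynomial interpolation by randomized Kronecker substitutions [2]. Arnold [1] and Huang and Gao [7] increase one exponent of the substitution by a prime, match terms modulo that prime, and read off exponents from the change in degree. They also select, among several random substitutions, one with the largest number of terms. We adapt that selection rule.

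Our contribution is the observation that, on a rank-1 lattice of size $M\asymp s^2N$, matching by position is exact and proves the main result of [15] directly. The FFT along a generating vector $\boldsymbol z$ has its peaks at $\boldsymbol k\cdot\boldsymbol z\bmod M$, $\boldsymbol k\in I$. For random $\boldsymbol z$, these peaks are likely to be more than $2N$ apart. If $\boldsymbol e_t$ is the $t$-th unit vector, then

$$\boldsymbol k\cdot(\boldsymbol z+\boldsymbol e_t)=\boldsymbol k\cdot\boldsymbol z+k_t,\qquad |k_t|\le N,$$

so each peak can be followed, and its displacement is $k_t$.

Apart from the radix-2 FFT, the proof uses only a geometric sum and a union bound. It needs no lattice construction, prime modulus, induction over the dimension, estimate for cancellation or univariate sparse transform. It holds for all $s$ and $N$, and it removes the term $d\,s^3$ from the FFT bound. The algorithm is not that of [15]. What we reprove is that the reconstruction problem can be solved on rank-1 lattices within the stated bounds.

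Section 2.1 introduces the lattices, and Section 2.2 contains the method and the main theorem. Section 2.3 treats Prony's method. For completeness, Section 3 gives a direct proof of the estimate (1.2) for the original algorithm. Section 4 compares the bounds.

## 2 Reconstruction of sparse trigonometric polynomials

Arithmetic is exact. An operation on complex numbers or integers, a comparison, and the evaluation of a root of unity each have unit cost. As in the counts of [15], generating a node and evaluating $p$ there is charged as one sample.

### 2.1 Separating rank-1 lattices

Let $M$ be the smallest power of two with $M\ge 6s^2N$, so that $2N<M<12s^2N$. We put $\mathbb Z_M:=\mathbb Z/M\mathbb Z$ and measure distances in $\mathbb Z_M$ by $|a|_M:=\min_{n\in\mathbb Z}|a-nM|$.

The rank-1 lattice with generating vector $\boldsymbol y\in\mathbb Z_M^d$ has the nodes $\frac jM\boldsymbol y\bmod\boldsymbol 1$, $j=0,\dots,M-1$. One FFT of the samples at these nodes gives

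$$\hat g_\ell(\boldsymbol y):=\frac1M\sum_{j=0}^{M-1}p\Big(\frac jM\boldsymbol y\Big)\mathrm e^{-2\pi\mathrm ij\ell/M}=\sum_{\substack{\boldsymbol k\in I\\ \boldsymbol k\cdot\boldsymbol y\equiv\ell\ (\mathrm{mod}\ M)}}\hat p_{\boldsymbol k},\qquad \ell\in\mathbb Z_M.\tag{2.1}$$

The second equality follows by inserting (1.1) and summing the geometric series.

We call the elements of $B(\boldsymbol y):=\{\ell\in\mathbb Z_M:|\hat g_\ell(\boldsymbol y)|>\delta\}$ the *peaks* of $\boldsymbol y$. Since $0\le\delta<\mu$, formula (2.1) shows that

$$B(\boldsymbol y)\subseteq\{\boldsymbol k\cdot\boldsymbol y\bmod M:\boldsymbol k\in I\},\quad\text{with equality if these $|I|$ residues are distinct.}\tag{2.2}$$

A peak is *isolated* if all other peaks of the same vector are at distance greater than $2N$ from it. A vector $\boldsymbol y$ *separates* $I$ if

$$|\boldsymbol k\cdot\boldsymbol y-\boldsymbol h\cdot\boldsymbol y|_M>2N\qquad\text{for all distinct }\boldsymbol k,\boldsymbol h\in I.$$

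**Lemma 2.1.** *Let $I$ be as in (1.1). A uniformly random $\boldsymbol y\in\mathbb Z_M^d$ separates $I$ with probability at least $1/2$.*

*Proof.* Fix distinct $\boldsymbol k,\boldsymbol h\in I$, and put $\boldsymbol m:=\boldsymbol k-\boldsymbol h$ and $\gamma:=\gcd(m_1,\dots,m_d,M)$. Since $0<\|\boldsymbol m\|_\infty\le2N$, we have $\gamma\le 2N$.

The homomorphism $\boldsymbol y\mapsto\boldsymbol m\cdot\boldsymbol y$ maps $\mathbb Z_M^d$ onto the multiples of $\gamma$ in $\mathbb Z_M$, so it takes each of these values with probability $\gamma/M$. At most $4N/\gamma+1$ of them lie within distance $2N$ of zero. Hence

$$\mathbb P\big(|\boldsymbol m\cdot\boldsymbol y|_M\le2N\big)\le\frac{4N+\gamma}{M}\le\frac{6N}{M}\le\frac1{s^2}.$$

There are fewer than $s^2/2$ pairs $\{\boldsymbol k,\boldsymbol h\}$, and the union bound gives the claim. ∎

### 2.2 Reconstruction from the displacement of peaks

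#### 2.2.1 The method

---

**Algorithm 1** Recovery of $p$ from $d+r$ rank-1 lattices of size $M$.

*Input:* $p$ as a black box; $d,s,N\in\mathbb N$; threshold $\delta$; number of trials $r\in\mathbb N$.

**(step 1)** Draw $r$ vectors independently and uniformly from $\mathbb Z_M^d$ and compute their peaks. Let $\boldsymbol z$ be one with the largest number of isolated peaks.

**(step 2)** Compute $B(\boldsymbol z+\boldsymbol e_t)$ for $t=1,\dots,d$.

**(step 3)** For each $\ell\in B(\boldsymbol z)$ and each $t$, find the element of $B(\boldsymbol z+\boldsymbol e_t)$ of the form $\ell+k_t\bmod M$ with $|k_t|\le N$. Report failure if there is not exactly one.

*Output:* for each $\ell\in B(\boldsymbol z)$, the frequency $(k_1,\dots,k_d)^\top$ with the coefficient $\hat g_\ell(\boldsymbol z)$.

---

As an illustration, take $d=N=2$ and $s=3$, so that $M=128$. With $\boldsymbol z=(40,11)^\top$, the three frequencies below produce the following peaks. In each row, the frequency is recovered by subtracting the first peak from the other two.

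| frequency | peak of $\boldsymbol z$ | peak of $\boldsymbol z+\boldsymbol e_1$ | peak of $\boldsymbol z+\boldsymbol e_2$ |
|---|---|---|---|
| $(1,-2)^\top$ | 18 | 19 | 16 |
| $(-2,0)^\top$ | 48 | 46 | 48 |
| $(1,2)^\top$ | 62 | 63 | 64 |

#### 2.2.2 Probability of success, number of samples and arithmetic complexity

**Theorem 2.2.** *Let $p$ be as in (1.1), let $0\le\delta<\mu$, and let $r\in\mathbb N$. With probability at least $1-2^{-r}$, Algorithm 1 returns exactly the set $I$ and the coefficients $\hat p_{\boldsymbol k}$, $\boldsymbol k\in I$. It always uses fewer than $12(d+r)s^2N$ samples and $\mathcal O((d+r)s^2N\log(2sN))$ arithmetic operations, with an absolute implied constant.*

*Proof.* By (2.2), a vector has at most $|I|$ isolated peaks, and it has exactly $|I|$ if and only if it separates $I$. Thus $\boldsymbol z$ separates $I$ as soon as one of the $r$ trials does. By Lemma 2.1, this happens with probability at least $1-2^{-r}$.

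Assume that $\boldsymbol z$ separates $I$. By (2.1) and (2.2), its peaks are the residues $\boldsymbol k\cdot\boldsymbol z$, $\boldsymbol k\in I$, with the values $\hat p_{\boldsymbol k}$. The windows

$$W_{\boldsymbol k}:=\boldsymbol k\cdot\boldsymbol z+\{-N,\dots,N\}\subseteq\mathbb Z_M,\qquad\boldsymbol k\in I,$$

are pairwise disjoint, and $\boldsymbol k\cdot(\boldsymbol z+\boldsymbol e_t)=\boldsymbol k\cdot\boldsymbol z+k_t$ lies in $W_{\boldsymbol k}$. For fixed $t$, these residues are therefore distinct, and by (2.2) they are the peaks of $\boldsymbol z+\boldsymbol e_t$. So $W_{\boldsymbol k}$ contains exactly one such peak. Since $M>2N$, step 3 recovers $k_t$ from it.

The algorithm takes $(d+r)M$ samples and performs $d+r$ FFTs of length $M$, each at cost $\mathcal O(M\log M)$. Every peak set has at most $s$ elements, so comparing the peaks in steps 1 and 3 costs $\mathcal O((d+r)s^2)$ operations. ∎

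For fixed $r$, the theorem gives $\mathcal O(d\,s^2N)$ samples and $\mathcal O(d\,s^2N\log(2sN))$ operations. If $s\lesssim\sqrt N$, these are $\mathcal O(d\,N^2)$ and $\mathcal O(d\,N^2\log(2N))$. Both FFT bounds of [15] follow.

The probability estimate is also at least as strong. With the threshold $\delta$, the bound of [15] for missing a single projected frequency in $r$ iterations is $C^r$. Since $S\ge|I|\mu$, we have $C\ge\mathrm e^{-2/|I|^2}>1/2$ whenever $|I|\ge2$. The bound $2^{-r}$ is smaller and applies to the whole reconstruction. For $|I|=1$, Algorithm 1 never fails.

#### 2.2.3 Perturbed samples and relative thresholds

Stability is one reason for using full lattices and FFTs in [15]. The present method retains it.

**Corollary 2.3.** *Let $p$ be as in (1.1). Suppose that every sample has an arbitrary error of modulus at most $\eta$, and that $\eta\le\delta<\mu-\eta$. With probability at least $1-2^{-r}$, Algorithm 1 returns exactly the set $I$, and the returned coefficient vector has $\ell_2$-error at most $\eta$. The cost is as in Theorem 2.2.*

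*Proof.* Each $\hat g_\ell(\boldsymbol y)$ changes by at most $\eta$, so (2.2) remains true. The identification of $I$ and the cost estimate used no other property of the samples. By the discrete Parseval identity, the vector $(\hat g_\ell(\boldsymbol z))_{\ell\in\mathbb Z_M}$ changes by at most $\eta$ in the $\ell_2$-norm. The returned coefficients are entries of this vector at distinct positions. ∎

The threshold may vary from lattice to lattice. For exact samples, we may therefore use $\delta=\theta\max_\ell|\hat g_\ell(\boldsymbol y)|$ with $0<\theta<\mu/S$, which is the range of relative thresholds analysed in [15]. Indeed, then $\delta\le\theta S<\mu$, and (2.2) holds.

### 2.3 Using fewer samples by Prony's method

Let the samples be exact, let $\delta=0$, and put $\omega:=\mathrm e^{2\pi\mathrm i/M}$. We replace each FFT by Prony's classical method, see [3, 14]. To avoid assuming an exact polynomial root finder, we use Graeffe's root squaring, in the manner known for finite fields [4].

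**Lemma 2.4.** *For any $\boldsymbol y\in\mathbb Z_M^d$, the set $B(\boldsymbol y)$ and the values $\hat g_\ell(\boldsymbol y)$, $\ell\in B(\boldsymbol y)$, can be computed from the $2s$ exact samples $a_j:=p(\frac jM\boldsymbol y)$, $j=0,\dots,2s-1$, in $\mathcal O(s^3+s^2\log M)$ operations.*

*Proof.* Write $B:=B(\boldsymbol y)$, $c_\ell:=\hat g_\ell(\boldsymbol y)$ and $n:=|B|\le s$. By (1.1) and (2.1), we have $a_j=\sum_{\ell\in B}c_\ell\,\omega^{j\ell}$ with all $c_\ell\ne0$. With the Vandermonde matrix $\boldsymbol V_m:=(\omega^{j\ell})_{0\le j<m,\ \ell\in B}$, this gives

$$\boldsymbol H_m:=(a_{i+j})_{i,j=0}^{m-1}=\boldsymbol V_m\operatorname{diag}(c_\ell)_{\ell\in B}\,\boldsymbol V_m^\top.$$

For $m\ge n$, the matrix $\boldsymbol V_m$ has full column rank, so $\boldsymbol H_m$ has rank $n$. Gaussian elimination on $\boldsymbol H_s$ therefore yields $n$. If $n=0$, we are done.

Let $Q_0(w):=\prod_{\ell\in B}(w-\omega^\ell)=w^n+\sum_{j<n}q_jw^j$. From $\sum_{\ell\in B}c_\ell\,\omega^{i\ell}Q_0(\omega^\ell)=0$, we obtain

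$$\sum_{j=0}^{n-1}a_{i+j}\,q_j=-a_{i+n},\qquad i=0,\dots,n-1.$$

This system has the invertible matrix $\boldsymbol H_n$ and determines $Q_0$.

Next, compute polynomials $Q_\nu$ by

$$Q_{\nu+1}(w^2):=(-1)^nQ_\nu(w)Q_\nu(-w),\qquad 0\le\nu<\log_2M.$$

The zeros of $Q_{\nu+1}$ are the squares of those of $Q_\nu$, so the last polynomial has only the zero $\omega^0$. Now go backwards. Each zero of $Q_{\nu+1}$ has the form $\omega^u$ with $u$ even, and its square roots are $\omega^{u/2}$ and $\omega^{(u+M)/2}$. Evaluating $Q_\nu$ at these at most $2n$ candidates gives its zeros together with their exponents. At $\nu=0$ we obtain $B$. The values $c_\ell$ then solve $\boldsymbol V_n\boldsymbol c=(a_j)_{j=0}^{n-1}$.

The linear algebra costs $\mathcal O(s^3)$ operations, and each of the $\log_2M$ levels costs $\mathcal O(s^2)$. ∎

**Corollary 2.5.** *Let $p$ be as in (1.1), and let $r\in\mathbb N$. From $2(d+r)s$ exact samples, the set $I$ and all coefficients can be recovered with probability at least $1-2^{-r}$ in $\mathcal O((d+r)(s^3+s^2\log N))$ exact arithmetic operations.*

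*Proof.* Run Algorithm 1 with $\delta=0$, using Lemma 2.4 in place of each of the $d+r$ FFTs. The output is unchanged, so the probability bound of Theorem 2.2 applies. The operation count follows from $M<12s^2N$. ∎

For fixed $r$, the number of samples is $\mathcal O(d\,s)$. The number of operations is $\mathcal O(d\,s^3)$ if $\sqrt N\lesssim s$, and $\mathcal O(d\,sN+d\,N\log N)$ if $s\lesssim\sqrt N$. Both Prony bounds of [15] follow. We make no stability claim for this variant.

## 3 Detection in the dimension incremental method

The estimate (1.2) played no role in the proofs above, but it too has a short direct proof. The argument is a second-moment variant of the Markov-type argument in [13, Lemma 4.1], and we do not claim that it is essentially simpler than that one.

For a non-empty set $\mathfrak u\subseteq\{1,\dots,d\}$, let $\boldsymbol h_{\mathfrak u}$ consist of the components of $\boldsymbol h$ with indices in $\mathfrak u$. We write $p(\boldsymbol x,\boldsymbol x')$, where $\boldsymbol x$ holds the variables in $\mathfrak u$ and $\boldsymbol x'$ those in the complement $\mathfrak u^c$.

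**Theorem 3.1** (cf. [15, Theorem 2.5]). *Let $p$ be as in (1.1), and let $0\le\delta<\mu$. Let $L\in\mathbb N$ and $\boldsymbol z\in\mathbb Z^{|\mathfrak u|}$ be such that $\boldsymbol k\mapsto\boldsymbol k\cdot\boldsymbol z\bmod L$ is injective on $I_{\mathfrak u}:=\{\boldsymbol h_{\mathfrak u}:\boldsymbol h\in I\}$. For $\boldsymbol k\in I_{\mathfrak u}$ and uniformly random $\boldsymbol x'\in\mathbb T^{d-|\mathfrak u|}$, the projected coefficient*

$$g(\boldsymbol x'):=\frac1L\sum_{j=0}^{L-1}p\Big(\frac jL\boldsymbol z,\boldsymbol x'\Big)\mathrm e^{-2\pi\mathrm ij\boldsymbol k\cdot\boldsymbol z/L}$$

*satisfies $\mathbb P(|g|\le\delta)\le\mathrm e^{-2(\mu-\delta)^2/S^2}<1$.*

*Proof.* The geometric sum used for (2.1), together with the injectivity, gives

$$g(\boldsymbol x')=\sum_{\boldsymbol h\in I,\ \boldsymbol h_{\mathfrak u}=\boldsymbol k}\hat p_{\boldsymbol h}\,\mathrm e^{2\pi\mathrm i\boldsymbol h_{\mathfrak u^c}\cdot\boldsymbol x'},$$

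with distinct frequencies $\boldsymbol h_{\mathfrak u^c}$. If there is only one term, then $|g|\ge\mu>\delta$ everywhere. Otherwise, Parseval's identity and $|g|\le S$ yield

$$2\mu^2\le\mathbb E|g|^2\le\delta^2+S^2\,\mathbb P(|g|>\delta).$$

The claim follows from $2\mu^2-\delta^2\ge2(\mu^2-\delta^2)\ge2(\mu-\delta)^2$ and $1-x\le\mathrm e^{-x}$. ∎

The first assertion of [15, Theorem 2.5] is the case $\mathfrak u=\{t\}$, $z=1$, where $L$ exceeds the range of the $t$-th components of the search space. The second is the case $\mathfrak u=\{1,\dots,t\}$.

## 4 Conclusion

The FFT bounds of Potts and Volkmer follow from two facts: a random lattice of size $M\asymp s^2N$ is likely to keep the peaks more than $2N$ apart, and a unit change of its generating vector moves each peak by at most $N$. Their Prony bounds follow by computing the same peaks from fewer samples.

| method | range | samples | arithmetic operations |
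|---|---|---|---|
| [15], Algorithm 2 | $\sqrt N\lesssim s\lesssim N^d$ | $\mathcal O(d\,s^2N)$ | $\mathcal O(d\,s^3+d\,s^2N\log(sN))$ |
| [15], Algorithm 2 | $s\lesssim\sqrt N$ | $\mathcal O(d\,N^2)$ | $\mathcal O(d\,N^2\log N)$ |
| Theorem 2.2 | all $s,N$ | $\mathcal O(d\,s^2N)$ | $\mathcal O(d\,s^2N\log(2sN))$ |
| [15], Prony | $\sqrt N\lesssim s\lesssim N^d$ | $\mathcal O(d\,s+d\,N)$ | $\mathcal O(d\,s^3)$ |
| [15], Prony | $s\lesssim\sqrt N$ | $\mathcal O(d\,s+d\,N)$ | $\mathcal O(d\,sN+d\,N\log N)$ |
| Corollary 2.5 | all $s,N$ | $\mathcal O(d\,s)$ | $\mathcal O(d\,s^3+d\,s^2\log N)$ |

Table 4.1: Costs of recovering a polynomial of the form (1.1), for a fixed number $r$ of trials.

This comparison concerns worst-case bounds. The method of [15] adapts its lattices to the frequencies already found, and it may use fewer samples on structured supports. We have not treated the $\ell_1$-minimization variants of [15] or its experiments on non-sparse functions, and we report no numerical tests.
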